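\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[T1]{fontenc}
\newtheorem{fact}{Fact}
\newcommand{\Geom}{\mathrm{Geom}}
\newcommand{\View}{\mathrm{View}}

\begin{document}

\title{Short Proofs for Fault-Tolerant Data Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In 2016 Grining, Klonowski and Syga showed that a few random failures make the
private aggregation protocol of Chan, Shi and Song very inaccurate in networks
of realistic size. Their argument counts noises on every level of a tree and
then estimates an oscillating integral by means of a hypergeometric function.

We prove the same error bounds from Bernoulli's inequality and a count of pairs
of failed users. The key estimate is that $m$ independent symmetric geometric
noises have a mean absolute sum at least $\sqrt m$ times that of a single noise.
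The new proof improves the constant in the original estimate and closes a gap
caused by the randomness of the number of noises.

We also derive the two exact formulas of Grining et al.\ in a few lines each,
and we prove the privacy of their alternative protocol by one change of
variables.

\medskip\noindent\textbf{Keywords:} Data aggregation, differential privacy,
fault tolerance, Khinchin-type inequality
\end{abstract}

\section{Introduction}

In private data aggregation an untrusted server should learn the approximate sum
of $n$ values and almost nothing about any one of them. Shi et al.~\cite{Shi}
achieved this by having the users perturb their values and encrypt them under
keys that cancel in the sum. One missing user then prevents decryption. The
Binary Protocol of Chan, Shi and Song~\cite{CSS} removes this obstacle by
running the scheme on every dyadic block of users.

The price is additional noise. Grining, Klonowski and Syga~\cite{GKS} analyzed
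this noise, and their main conclusion concerns the privacy parameters
$\epsilon=0.5$ and $\delta=0.05$. With $\log_2 n$ random failures and
$n\le 2^{10}$, the expected error is at least $0.15n$. With $n/64$ random
failures and $2^6\le n\le 2^{12}$, it is at least $0.12n$. The true sum lies in
$[0,n]$. They also proposed a more accurate protocol, PAALEC, in which
neighboring users communicate. We give simpler proofs of these results.

\subsection{Our Contribution and Organization of the Paper}

Section~\ref{s:tools} contains two standard facts and Sect.~\ref{s:bp}
describes the Binary Protocol. Its error is analyzed in Sect.~\ref{s:err}, and
PAALEC is treated in Sect.~\ref{s:paalec}. Earlier work is discussed in
Sect.~\ref{s:prev}, and Sect.~\ref{s:concl} concludes. Deferred proofs are in
the Appendix. Theorems, lemmas and corollaries are numbered as in the arXiv
version of~\cite{GKS}, except that Lemma~\ref{l:pairs} has no counterpart there.
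No result of~\cite{GKS} is assumed.

\begin{itemize}
\item We prove the main error bound, Corollary~\ref{c:EZ}, in two short steps:
Lemma~\ref{l:EZ} (Appendix~D) and Lemma~\ref{l:pairs} (Appendix~E). The proof
looks at one level of the tree, and its only analytic step is a pointwise
comparison of two nonnegative integrands. It uses neither of the exact formulas
on which the original proof rests.
\item We prove those formulas (Theorems~\ref{t:EY} and~\ref{t:EZ}) separately.
One is a summation by parts and the other an integration by parts.
\item We prove the privacy of PAALEC (Theorem~\ref{t:priv}) directly, for any
number of local aggregators and without computational assumptions.
\end{itemize}

\section{Definitions and Tools}\label{s:tools}

\begin{definition}
For $\alpha>1$, the symmetric geometric distribution $\Geom(\alpha)$ gives mass
$\frac{\alpha-1}{\alpha+1}\alpha^{-|k|}$ to each $k\in\mathbb Z$. To draw from
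its diluted version $\Geom^\beta(\alpha)$, a user tosses a coin with success
probability $\beta$. On success she \emph{adds a noise}, that is, she samples
$\Geom(\alpha)$. Otherwise she takes $0$.
\end{definition}

\begin{fact}\label{f:geom}
Let $X\sim\Geom(\alpha)$ and $\sigma^2=2\alpha/(\alpha-1)^2$. Then
\[
\varphi(t):=Ee^{itX}=\frac{(\alpha-1)^2}{\alpha^2-2\alpha\cos t+1}
=\frac1{1+\sigma^2(1-\cos t)},
\]
\[
\mu:=E|X|=\frac{2\alpha}{\alpha^2-1}=\frac{\sigma^2}{\sqrt{1+2\sigma^2}}.
\]
As $\alpha$ ranges over $(1,\infty)$, the number $\sigma^2$ takes every positive
value.
\end{fact}

In each line the first expression comes from summing a geometric series or its
derivative, and the second is a rearrangement. For the second line note that
$1+2\sigma^2=(\alpha+1)^2/(\alpha-1)^2$.

\begin{fact}[see \cite{vBE}]\label{f:abs}
Every real random variable $W$ satisfies
\[
E|W|=\frac2\pi\int_0^\infty\frac{1-E\cos(tW)}{t^2}\,dt .
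\]
\end{fact}

Indeed, rescaling $\int_0^\infty(1-\cos t)t^{-2}\,dt=\pi/2$ gives the formula for
constant $W$. The integrand is nonnegative, so we may take expectations under
the integral.

\section{The Binary Protocol -- Description}\label{s:bp}

Only the distribution of the error matters here, so we omit the encryption.
There are $n=2^L$ users, each holding a bit, placed at the leaves of a complete
binary tree. A \emph{block} on level $i\in\{0,\dots,L\}$ is the set of $n/2^i$
users below a node of depth $i$. For privacy parameters $\epsilon>0$ and
$0<\delta<1$ put
\[
\alpha=e^{\epsilon/(L+1)},\qquad \Lambda=\ln\frac{L+1}{\delta},\qquad
\beta_i=\min\Bigl(\frac{\Lambda}{n/2^i},\,1\Bigr).
\]
For each level $i$, every user submits her bit perturbed by an independent draw
from $\Geom^{\beta_i}(\alpha)$.

As in~\cite{GKS}, a uniformly random set of $\kappa$ users fails, independently
of these draws. A block is \emph{clean} if it contains no failed user. The
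maximal clean blocks partition the working users, and the aggregator adds up
their noisy sums. Thus a user whose maximal clean block has size $s$ adds a
noise to the result with probability $\min(\Lambda/s,1)$.

Let $Y$ be the number of noises in the result and let $Z$ be their sum, which is
the error. We write $Z_m$ for a sum of $m$ independent $\Geom(\alpha)$
variables. Given $Y=m$, the error $Z$ is distributed as $Z_m$.

\section{Analysis of the Binary Protocol -- The Magnitude of Error}\label{s:err}

We consider first the number of noises and then their sum. The main result is in
Subsect.~\ref{ss:sum}, which does not depend on Subsect.~\ref{ss:number}.

\subsection{The Number of Noises}\label{ss:number}

\begin{theorem}\label{t:EY}
For $1\le\kappa\le n$,
\[
EY=(n-\kappa)\beta_L+n\sum_{i=1}^{L-1}
\frac{\binom{n-n/2^i}{\kappa}}{\binom n\kappa}\,(\beta_i-\beta_{i+1}).
\]
\end{theorem}

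In~\cite{GKS} this is written with $\beta_L=1$, which holds as soon as
$\Lambda\ge1$. The proof (Appendix~A) follows a single user up the tree.
Stopping at her block of size $16$ gives the next bound (Appendix~B).

\begin{lemma}\label{l:EY}
If $\delta=0.05$ and $2^4\le n\le2^{21}$, then
\[
EY\ge n-\kappa-n\Bigl(\bigl(1-\tfrac\Lambda8\bigr)e^{-8\kappa/n}
+\tfrac\Lambda8\,e^{-16\kappa/n}\Bigr).
\]
\end{lemma}

\begin{corollary}\label{c:EY}
Let $\delta=0.05$. If $n\le2^{10}$ and $\kappa=\log_2n$, then $EY\ge0.1n$. If
$2^6\le n\le2^{12}$ and $\kappa=n/64$, then $EY\ge0.16n$.
\end{corollary}

\begin{proof}
For $n\le8$ every working user adds a noise, so $Y=n-\kappa\ge n/2$. For
$n\ge16$ we have $\Lambda/8>0.57$, so Lemma~\ref{l:EY} gives
$EY/n\ge f(\kappa/n)$ with
\[
f(x)=1-x-0.43e^{-8x}-0.57e^{-16x}.
\]
In the first case $10/1024\le\kappa/n\le1/4$. The claim follows because $f$ is
concave, $f(10/1024)>0.104$ and $f(1/4)>0.68$. In the second case use
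$f(1/64)>0.1609$. \qed
\end{proof}

\subsection{The Sum of Noises}\label{ss:sum}

\begin{theorem}\label{t:EZ}
For every $\alpha>1$ and every integer $m\ge0$,
\[
E|Z_m|=\int_0^\infty
\frac{4\alpha m(\alpha-1)^{2m}\sin t}{\pi t\,(\alpha^2-2\alpha\cos t+1)^{m+1}}\,dt ,
\]
where the integral is an improper Riemann integral.
\end{theorem}

This is Fact~\ref{f:abs} integrated by parts (Appendix~C). The integration by
parts is what makes the integrand oscillate. For a lower bound it is better to
use Fact~\ref{f:abs} as it stands and compare $Z_m$ with \emph{one} symmetric
geometric variable, whose parameter $\sigma^2$ is $m$ times larger. This gives
the following (Appendix~D).

\begin{lemma}\label{l:EZ}
For every $\alpha>1$ and every integer $m\ge0$ we have $E|Z_m|\ge\mu\sqrt m$.
\end{lemma}

Equality holds for $m=1$. In the protocol, $\mu=1/\sinh\frac\epsilon{L+1}$.
Comparing power series gives $\sinh x\le x/(1-x^2/6)$ for $0<x<\sqrt6$. Hence
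$1/\sinh x\ge 1/x-x/6$ for all $x>0$, and
\begin{equation}\label{e:mu}
\mu\ge\frac{L+1}\epsilon-\frac\epsilon{6(L+1)} .
\end{equation}
For $n\ge2$ and $m=\gamma n$, Lemma~\ref{l:EZ} can be written in the notation
of~\cite{GKS} as
\[
E|Z_m|\ge c_{n,\epsilon}\sqrt\gamma\,\frac{\sqrt n\log_2n}{\epsilon\sqrt\pi},
\qquad c_{n,\epsilon}=\frac{\sqrt\pi\,\epsilon\mu}{L}.
\]
By~\eqref{e:mu}, $c_{n,\epsilon}\ge\sqrt\pi>1.77$ whenever
$\epsilon^2\le6(L+1)$. Lemma~2 of~\cite{GKS} states this bound with
$c_{n,\epsilon}\ge1.4$ for moderate parameters and with $0.1$ subtracted from
the right side.\footnote{A remark in the appendix of~\cite{GKS} asserts
$c_{n,\epsilon}>2$ for $\epsilon=0.5$ and $n\ge2^7$. This cannot hold for all
$m$. For $m=1$ and $n=2^{10}$ it would give $\mu>22.4$, whereas $\mu<22$.}

It remains to pass from a fixed $m$ to the random $Y$. In~\cite{GKS} the lower
bound on $EY$ is substituted for $m$. That step needs an additional argument,
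because Jensen's inequality $E\sqrt Y\le\sqrt{EY}$ points the wrong way. We bound
$E\sqrt Y$ directly. A failure forces all working users in a small block around
it to add a noise, and two failures rarely share such a block (Appendix~E).

\begin{lemma}\label{l:pairs}
Let $1\le\kappa\le n$ and let $b$ be a power of two with
$2\le b\le\min(n,2\Lambda)$. Then
\[
E|Z|\ge\mu\sqrt{(b-1)\kappa}\,\Bigl(1-\frac{b(\kappa-1)}{2(n-1)}\Bigr).
\]
\end{lemma}

The main result now follows by substitution.

\begin{corollary}\label{c:EZ}
Let $\epsilon=0.5$ and $\delta=0.05$. If $n\le2^{10}$ and $\kappa=\log_2n$, then
$E|Z|\ge0.15n$. If $2^6\le n\le2^{12}$ and $\kappa=n/64$, then $E|Z|\ge0.12n$.
\end{corollary}

\begin{proof}
Here $\Lambda=\ln(20(L+1))$, and $\mu>2L+1.9$ by~\eqref{e:mu}. For $n\le8$ all
clean blocks have size at most $\Lambda$, so $Y=n-\kappa\ge1$ and
$E|Z|\ge\mu>0.15n$. For $n\ge16$ we have $\Lambda>4$, and Lemma~\ref{l:pairs}
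with $b=8$ gives
\begin{equation}\label{e:main}
E|Z|\ge(2L+1)\sqrt{7\kappa}\,\Bigl(1-\frac{4(\kappa-1)}{n-1}\Bigr).
\end{equation}
For $\kappa=L$ there are seven values to check.
\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lrrrrrrr}
\toprule
$L$ & 4 & 5 & 6 & 7 & 8 & 9 & 10\\
\midrule
bound \eqref{e:main}, rounded down & 9 & 31 & 57 & 85 & 113 & 141 & 169\\
$0.15n$ & 2.4 & 4.8 & 9.6 & 19.2 & 38.4 & 76.8 & 153.6\\
\bottomrule
\end{tabular}
\end{center}
For $\kappa=n/64$ the last factor in~\eqref{e:main} is at least $15/16$, so
\[
\frac{E|Z|}n\ge\frac{15\sqrt7}{128}\cdot\frac{2L+1}{2^{L/2}} .
\]
The right side decreases for $L\ge6$ and exceeds $0.121$ at $L=12$. \qed
\end{proof}

\section{Aggregation with Local Communication}\label{s:paalec}

\subsection{Model and Protocol Description}

In PAALEC~\cite{GKS} the participating users are the vertices of a graph
$G=(V,E)$ whose edges are private channels. User $v$ holds an integer
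$\xi_v\in[0,\Delta]$. Let $g$ generate a group of order $Q$. Each user $v$ sends
an independent uniform mask $x^v_w\in\mathbb Z_Q$ to each neighbor $w\in N(v)$.
She then draws $r_v$ independently from $\Geom^\beta(\alpha)$ and computes
\[
c_v=\xi_v+r_v+\sum_{w\in N(v)}\bigl(x^w_v-x^v_w\bigr)\pmod Q .
\]
She sends an encryption of $g^{c_v}$ to her local aggregator. The ciphertexts
are combined homomorphically and passed to the main aggregator. The masks
cancel, so it obtains $g^{\sum_v(\xi_v+r_v)}$.

Let $V^H$ be the set of uncompromised users. We give the adversary all keys and
encryption coins, all values $c_v$, the inputs and coins of the compromised
users, and all masks those users send or receive. Denote this information by
$\View(\xi)$. It determines everything seen by the compromised users and by all
aggregators.

\subsection{Analysis}

\begin{theorem}\label{t:priv}
Let $\alpha=e^{\epsilon/\Delta}$ and fix the set of users who add a noise.
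Suppose that it meets every connected component of the induced graph $G[V^H]$.
If $\xi$ and $\xi'$ differ only at one user $u\in V^H$, then for every set $A$
\[
\Pr[\View(\xi)\in A]\le e^\epsilon\Pr[\View(\xi')\in A].
\]
\end{theorem}

\begin{proof}
Put $d=\xi'_u-\xi_u$. Choose a simple path $u=u_0,\dots,u_\ell=s$ in $G[V^H]$,
possibly with $\ell=0$, that ends at a user $s$ who adds a noise. Given an
outcome $\omega$ of all remaining random choices, form $\omega'$ by adding $d$
to each mask $x^{u_j}_{u_{j+1}}$ and subtracting $d$ from $r_s$.

The net effect of the new masks is to subtract $d$ from $c_u$ and add $d$ to
$c_s$. The new input of $u$ and the new noise of $s$ undo these two changes.
Nothing else in the view is touched, so $(\xi,\omega)$ and $(\xi',\omega')$ give
the same view. The map $\omega\mapsto\omega'$ is a bijection. Since the masks
are uniform and $r_s\sim\Geom(\alpha)$, we have
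$\Pr[\omega]\le\alpha^{|d|}\Pr[\omega']\le e^\epsilon\Pr[\omega']$. Now sum over
the outcomes $\omega$ for which $\View(\xi)\in A$. \qed
\end{proof}

The computational $(\epsilon,\delta)$-differential privacy
of~\cite{CSS,GKS} requires this inequality only for polynomial-time tests, up to
an additive $\delta$ and a negligible term, and on average over the compromised
set given that $u$ is uncompromised. Theorem~\ref{t:priv} therefore implies it
with $\delta=0$. Averaging over the dilution coins gives the next statement.

\begin{corollary}
Let $\alpha=e^{\epsilon/\Delta}$. If $G[V^H]$ is connected, and with probability
at least $1-\delta$ some user in $V^H$ adds a noise, then PAALEC is
$(\epsilon,\delta)$-differentially private.
\end{corollary}

The last theorem of~\cite{GKS} verifies the connectivity assumption for random
networks. Its proof there is the usual union bound over cuts. We repeat that
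argument in Appendix~F only for completeness.

\begin{theorem}\label{t:conn}
Join each pair of $n\ge2$ users independently with probability
$p\ge8\ln n/n$. A set of $m\ge n/2$ users chosen independently of the edges
induces a connected graph with probability at least $1-1/n$.
\end{theorem}

\section{Previous and Related Work}\label{s:prev}

The results reproved here are due to Grining, Klonowski and Syga~\cite{GKS}. Our
comparisons refer to the arXiv version, and we have not examined the proofs in
the journal version~\cite{GKSj}. They obtain Theorem~\ref{t:EZ} by
differentiating Pinelis's principal-value formula for the characteristic
function of a positive part. For their version of Lemma~\ref{l:EZ} they split
the resulting integral into periods, choose a cutoff, and estimate a sine
integral and a hypergeometric function. Our proofs of Theorem~\ref{t:EY} and
Lemma~\ref{l:EY} keep their notion of a clean block and their estimate of its
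probability, but count users instead of tree nodes.

The formulas in Fact~\ref{f:geom} are well known, see Inusah and
Kozubowski~\cite{IK}. Fact~\ref{f:abs} appears in von Bahr and
Esseen~\cite{vBE}, and its use for Khinchin-type inequalities is due to
Haagerup~\cite{Haa}. Lemma~\ref{l:EZ} is an inequality of that type. The closest
result we know is Theorem~4 of Havrilla and Tkocz~\cite{HT}, which relies on the
monotonicity of Haagerup's function. It gives the same bound, also for weighted
sums, for symmetric variables with $\Pr[X=0]\ge1/2$. For $\Geom(\alpha)$ this
means $\alpha\ge3$, whereas the Binary Protocol has $\alpha$ close to $1$.
Eskenazis, Nayar and Tkocz~\cite{ENT} treat Gaussian mixtures, which include the
continuous Laplace distribution but not $\Geom(\alpha)$. Szarek's
inequality~\cite{Sza} applies to all symmetric variables, but it gives only
$\mu\sqrt{m/2}$, which is too weak for our proof of Corollary~\ref{c:EZ}. We are
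not aware of an earlier use of the comparison in Appendix~D.

Hiding inputs by masks that cancel along the edges of a graph goes back to
Chaum~\cite{Cha}. In~\cite{GKS}, Theorem~\ref{t:priv} is deduced from the
statement that only the noisy sum of each honest component is revealed, which is
justified there by analogy with the one-time pad. Gupta, Katz and
Chopra~\cite{GKC} prove a statement of this kind using the rank of the incidence
matrix. For Gaussian masks, Sabater, Bellet and Ramon~\cite{SBR} spread the
difference between two inputs over a spanning tree. Our proof of
Theorem~\ref{t:priv} applies their idea to uniform masks, for which one path is
enough.

\section{Conclusions}\label{s:concl}

The inaccuracy of the Binary Protocol has a short explanation. With the usual
parameters an isolated failure forces at least seven users to add a noise, and
$m$ noises cost at least $\sqrt m$ times as much as one. Together with a count of
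the failures that are not isolated, this gives the bounds of~\cite{GKS} in their
full range. Lemma~\ref{l:pairs} also applies to smaller $\delta$, where larger
blocks may be used. It ignores the noises from the upper levels of the tree, so
it does not reach the larger errors that~\cite{GKS} reports from numerical
calculations.

\section*{Appendix}

\subsection*{A\quad Proof of Theorem~\ref{t:EY}}

A given block of size $s$ is clean with probability
$q(s)=\binom{n-s}\kappa/\binom n\kappa$. Write $q_i=q(n/2^i)$, so that $q_0=0$
and $q_L=1-\kappa/n$. The blocks containing a fixed user are nested. Hence, for
$1\le i\le L$, she lies in a maximal clean block on level $i$ with probability
$q_i-q_{i-1}$. Summing over the users,
\[
EY=n\sum_{i=1}^L\beta_i(q_i-q_{i-1})
=nq_L\beta_L+n\sum_{i=1}^{L-1}q_i(\beta_i-\beta_{i+1}),
\]
which is the stated formula. \qed

\subsection*{B\quad Proof of Lemma~\ref{l:EY}}

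In this range $4<\Lambda<8$. With $q$ as in Appendix~A, a fixed user lies in a
maximal clean block of size at most $4$ with probability $q(1)-q(8)$, and in one
of size $8$ with probability $q(8)-q(16)$. She then adds a noise with
probability $1$ or $\Lambda/8$, respectively. Therefore
\begin{align*}
\frac{EY}n&\ge q(1)-q(8)+\frac\Lambda8\bigl(q(8)-q(16)\bigr)\\
&=1-\frac\kappa n-\Bigl(1-\frac\Lambda8\Bigr)q(8)-\frac\Lambda8\,q(16).
\end{align*}
Expose the failures one at a time. If the earlier ones missed a given block of
size $s$, the next misses it with probability at most $1-s/n$. Thus
$q(s)\le(1-s/n)^\kappa\le e^{-s\kappa/n}$, and the lemma follows. \qed

\subsection*{C\quad Proof of Theorem~\ref{t:EZ}}

By independence, $E\cos(tZ_m)=\varphi(t)^m$. The function $1-\varphi^m$ is
bounded and is $O(t^2)$ at zero. Hence $(1-\varphi(t)^m)/t$ tends to $0$ both as
$t\to0$ and as $t\to\infty$. Integrating Fact~\ref{f:abs} by parts gives
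\[
E|Z_m|=\frac2\pi\int_0^\infty\frac{1-\varphi(t)^m}{t^2}\,dt
=\frac2\pi\int_0^\infty\frac{-(\varphi^m)'(t)}{t}\,dt .
\]
By Fact~\ref{f:geom},
\[
-(\varphi^m)'(t)=\frac{2\alpha m(\alpha-1)^{2m}\sin t}
{(\alpha^2-2\alpha\cos t+1)^{m+1}},
\]
and the formula follows. \qed

\subsection*{D\quad Proof of Lemma~\ref{l:EZ}}

We may assume $m\ge1$. By Fact~\ref{f:geom} there is a symmetric geometric
variable $X'$ with $m\sigma^2$ in place of $\sigma^2$. Bernoulli's inequality
$(1+x)^m\ge1+mx$ gives, for every $t$,
\[
E\cos(tZ_m)=\frac1{\bigl(1+\sigma^2(1-\cos t)\bigr)^m}
\le\frac1{1+m\sigma^2(1-\cos t)}=E\cos(tX').
\]
By Fact~\ref{f:abs} and then Fact~\ref{f:geom},
\[
E|Z_m|\ge E|X'|=\frac{m\sigma^2}{\sqrt{1+2m\sigma^2}}
\ge\frac{m\sigma^2}{\sqrt{m+2m\sigma^2}}=\mu\sqrt m ,
\]
as claimed. \qed

\subsection*{E\quad Proof of Lemma~\ref{l:pairs}}

Consider the blocks of size $b$. Let $D$ be the number of them that contain a
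failure, and let $P$ be the number of unordered pairs of failed users that share
one. Then
\[
\kappa-D\le P\qquad\text{and}\qquad EP=\binom\kappa2\frac{b-1}{n-1}.
\]
The inequality holds because a block with $j\ge1$ failures contributes $j-1$ to
its left side and $\binom j2$ to its right side. The equality holds because two
distinct random users share a block with probability $(b-1)/(n-1)$.

These $D$ blocks contain $bD-\kappa$ working users. Each of them has a maximal
clean block of size at most $b/2\le\Lambda$, so each adds a noise. With
$M=(b-1)\kappa$ we obtain
\[
Y\ge bD-\kappa\ge M-bP .
\]
Consequently $\sqrt{MY}\ge\min(M,Y)\ge M-bP$. Applying Lemma~\ref{l:EZ}
conditionally on $Y$,
\[
E|Z|\ge\mu\,E\sqrt Y\ge\mu\,\frac{M-b\,EP}{\sqrt M}
=\mu\sqrt M\,\Bigl(1-\frac{b(\kappa-1)}{2(n-1)}\Bigr),
\]
as claimed. \qed

\subsection*{F\quad Proof of Theorem~\ref{t:conn}}

If the induced graph is disconnected, some set of $k\le m/2$ of its vertices has
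no edge to the other $m-k$. This has probability at most
\[
\sum_{1\le k\le m/2}\binom mk(1-p)^{k(m-k)}
\le\sum_{k\ge1}\bigl(me^{-pm/2}\bigr)^k .
\]
The function $xe^{-px/2}$ decreases for $x\ge2/p$, and $m\ge n/2\ge2/p$. Hence
$me^{-pm/2}\le\frac n2e^{-pn/4}\le\frac1{2n}$. The sum is therefore at most
$1/(2n-1)\le1/n$. \qed

\end{document}
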